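# The number of detectors needed to resolve two point sources at every separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial mode sorting attains the quantum Fisher information (QFI) for the separation of two incoherent point sources at every separation, but it uses infinitely many detectors. We ask how close a fixed receiver with $K$ outputs can come when each output may collect any number of modes. We assume weak, equally bright sources, a known centroid and shot-noise-limited detection. The least possible worst-case fraction of the QFI lost, over all separations, is $e^{-\Theta(K)}$ for a Gaussian aperture. It is $e^{-\Theta(\sqrt K)}$ for a class of symmetric hard apertures that includes the rectangular, circular and annular ones. We also find the order of the exponent when the separation is confined to a finite range at least as wide as the point spread function. A lossless two-output receiver can retain exactly $3/4$ of the QFI at all separations for the rectangular aperture, and no positive fraction for the Gaussian or circular aperture.

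## I. Introduction and Background

Suppose that two weak, equally bright, incoherent sources sit at $\pm\theta$, and that a receiver must be built before $\theta$ is known. Tsang, Nair and Lu [1] showed that the QFI for $\theta$ is constant, and that sorting Hermite-Gauss modes attains it for a Gaussian aperture. Kerviche, Guha and Ashok [2] proved the same for sinc-Bessel modes and a rectangular aperture. Řeháček *et al.* [3] treated general symmetric apertures. Each of these receivers has infinitely many outputs.

Receivers with few outputs are good over a limited range. The binary spatial-mode demultiplexers (SPADE) of [1], [2] and the image-inversion interferometer of [4] reach the QFI as $\theta\to0$, but their information tends to zero at large $\theta$. The truncated and pixelated receivers of [5] extend the range by adding detectors. Two observations in [2] suggest that saving detectors is costly: merging modes cannot increase information, and an arbitrarily small leak into a dark output can erase its contribution.

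This raises two questions. How many detectors are needed to retain all but a fraction $\epsilon$ of the QFI at every separation? And are the Gaussian and hard apertures, which behave alike in [2], alike in this respect?

The best all-separation guarantee that we can extract from earlier work comes from the pairwise beam combination of long-baseline imaging [6]. Applied to strips of a rectangular aperture, it loses a fraction $K^{-2}$ (Section II). This is also the usual rate for classical quantization into $K$ cells [7]. Outcome counts for uniformly informative measurements have been studied for the full pure-state model in finite dimension [8]. We know of no earlier lower bound for the present problem.

Our contributions, for the model and apertures defined in Section II, are as follows.

**1.** We find the best worst-case information of a two-output receiver for the rectangular, circular and Gaussian apertures.

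**2.** We construct fixed receivers with loss at most $\epsilon$ at all separations. They have $O(\log(1/\epsilon))$ outputs for the Gaussian aperture and $O(\log^2(1/\epsilon))$ outputs for hard apertures.

**3.** We prove that both orders are optimal among all receivers.

**4.** We obtain matching orders for finite ranges $0\le\theta\le L$ with $L\ge1$. Here the lower bounds apply even to the average loss.

Proofs are collected in the Appendix.

## II. Optimal Binary Receivers

Let $w(k)$ be the intensity profile of the pupil, an even probability density. For a two-dimensional pupil, $w$ is the marginal along the known source axis. After the pupil amplitude is divided out, a source at $\theta$ produces the unit vector
$$\psi_\theta(k)=e^{ik\theta}\in L^2(w).$$
The autocorrelation of the amplitude spread function is $\Gamma(\theta)=\int e^{ik\theta}w\,dk$. The QFI per photon is $\mathcal I_Q=4\int k^2w\,dk$ [1].

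The *Gaussian aperture* is $w=(2\pi)^{-1/2}e^{-k^2/2}$. We call $w$ a *hard aperture* if it vanishes outside $[-1,1]$ and is piecewise analytic in the following sense. There are an exponent $p\ge0$ and a finite set $\Sigma\subset[-1,1]$ containing $\pm1$. Put $d(k)=\operatorname{dist}(k,\Sigma)$. On each component of $[-1,1]\setminus\Sigma$, either $w\equiv0$ or
$$w(k)\ge c\,d(k)^p,\qquad |w^{(q)}(k)|\le C^{q+1}q!\,d(k)^{-q}\quad(q\ge0).\tag{1}$$
We require (1) on the outermost components. Examples are the rectangular aperture $w=1/2$, the circular aperture $w=\frac2\pi\sqrt{1-k^2}$, annuli and centrally symmetric polygons. Throughout, $c$ and $C$ are positive constants that depend only on $w$ and may change from line to line.

A *receiver with $K$ outputs* is a family of positive operators $E_1,\dots,E_K$ on $L^2(w)$ that sum to the identity. It represents a passive linear transformation followed by $K$ bucket detectors. Discarded light counts as an output. For $N$ photons on average, the counts are independent Poisson variables with means $Nm_j(\theta)$. The measurement functions and the Fisher information per photon are
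$$m_j(\theta)=\tfrac12\langle\psi_\theta,E_j\psi_\theta\rangle+\tfrac12\langle\psi_{-\theta},E_j\psi_{-\theta}\rangle,\qquad \mathcal I=\sum_j\mathcal I_j,\quad \mathcal I_j=\frac{m_j'^2}{m_j}.$$
Since $m_j$ is analytic and nonnegative, $\mathcal I_j$ extends continuously through its zeros. We use this extension, as in [1], [2], and put $\mathcal I_j=0$ if $m_j\equiv0$. Define
$$\lambda(\theta)=1-\frac{\mathcal I(\theta)}{\mathcal I_Q},\qquad \epsilon_K(L)=\inf_{E_1,\dots,E_K}\ \sup_{|\theta|\le L}\lambda(\theta).$$

As a benchmark, cut the rectangular aperture into $K$ equal strips with centres $\omega_r=(2r-1-K)/K$. Translate the strips at $\pm\omega_r$ onto each other and combine them on a balanced beam splitter. For odd $K$, give the central strip its own output. Each pair has measurement functions $\frac2K\cos^2\omega_r\theta$ and $\frac2K\sin^2\omega_r\theta$, so
$$\mathcal I(\theta)=\frac4K\sum_{r=1}^K\omega_r^2=(1-K^{-2})\,\mathcal I_Q\quad\text{for all }\theta.\tag{2}$$
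For $K=2$ this cannot be improved.

**Proposition 1 (Best Binary Receiver).** *For the rectangular aperture, $\epsilon_2(\infty)=1/4$. For the Gaussian and circular apertures, $\epsilon_2(\infty)=1$.*

## III. Detector Count vs. Information Content

For large $K$, the benchmark (2) is far from optimal.

**Theorem 2 (Least Loss With $K$ Outputs).** *Let $w$ be Gaussian or hard. There is a $K_0$, depending only on $w$, such that for all $K\ge K_0$ and $1\le L\le\infty$,*
$$e^{-C\Phi(K,L)}\le\epsilon_K(L)\le e^{-c\Phi(K,L)}.$$
*For the Gaussian aperture,*
$$\Phi=\begin{cases}K\log(eK/L^2),&1\le L\le\sqrt K,\\ K,&L>\sqrt K.\end{cases}$$
*For a hard aperture,*
$$\Phi=\begin{cases}K\log(eK/L),&1\le L\le K,\\ K/\log(eL/K),&K<L\le e^{\sqrt K},\\ \sqrt K,&L>e^{\sqrt K}.\end{cases}$$
*For finite $L$, every receiver with $K$ outputs also satisfies $\frac1L\int_0^L\lambda\,d\theta\ge e^{-C\Phi}$.*

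Taking $L=\infty$, the number of outputs needed for loss $\epsilon$ at all separations is, as $\epsilon\to0$,
$$\Theta(\log(1/\epsilon))\ \text{(Gaussian)},\qquad \Theta(\log^2(1/\epsilon))\ \text{(hard)}.$$

The first line of each formula is attained by truncating the usual mode sorter. Long ranges require merging modes. A receiver with $K-1$ single-mode outputs and one remainder has average information at most $CK/L$ on $[0,L]$ (Remark 7).

## IV. Efficient Receivers by Detector Reuse

Modes that light up at widely different values of $\theta$ should be able to share a detector. The obstacle is the sensitivity to leakage found in [2]. Two modes with amplitudes $\theta$ and $\eta$ give $m=\theta^2+\eta^2$. The information at $\theta=0$ is $4$ if $\eta=0$ and is $0$ otherwise. We therefore make the merged modes share their zeros exactly.

Call a bounded operator $T:L^2(w)\to\ell^2$ a *channel* if
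$$T\psi_\theta=f(\theta)\,v(\theta),$$
where $f$ is a smooth scalar function with $f(-\theta)=\overline{f(\theta)}$, and $v$ is a smooth, real, nowhere zero vector function whose norm is even. Its *switching cost* is $|f|^2\|v'\|^2$. This is small if $v$ moves from one mode to the next only while $f$ is nearly zero.

**Lemma 3 (Receiver From Channels).** *Suppose that $J$ channels satisfy $\sum_j\|T_j\phi\|^2\le(1+\eta)\|\phi\|^2$ for all $\phi$, with $\eta\ge0$. Then some receiver with $2J+1$ outputs has, for all $\theta$,*
$$\mathcal I(\theta)\ge\frac4{1+\eta}\sum_j\left(\|T_j\psi_\theta'\|^2-|f_j|^2\|v_j'\|^2\right).$$

Here $\psi'_\theta=ik\psi_\theta$. The next lemma covers a smooth band of the pupil by $O(n)$ channels, with an error exponentially small in $n$.

**Lemma 4 (Channels For One Band).** *Let $B\ge1$ and $n\ge2$. Let $b$ be supported in $|k-\omega|\le\delta$, with $0\le b\le B$ and $\|b^{(n)}\|_\infty\le(Bn/\delta)^n$. Suppose that $w\ge w_0>0$ on $|k-\omega|\le3\delta$. Then there are at most $C_Bn$ channels such that, for all $\phi\in L^2(w)$,*
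$$\Big|\sum_j\|T_j\phi\|^2-\int b|\phi|^2dk\Big|\le C_B2^{-n}w_0^{-1}\|\phi\|^2.\tag{3}$$
*Their total switching cost is at most $C_B\delta^32^{-n}$ at every $\theta$. The constant $C_B$ depends only on $B$.*

The proof starts from a tight frame of translates, in the manner of [10], and periodizes the frame elements to obtain the common factor $f$.

One band suffices for the Gaussian aperture. Near the edge of a hard aperture the bands must shrink geometrically, so about $\log(1/\epsilon)$ bands are needed, each with about $\log(1/\epsilon)$ outputs. The same balance gives the root-exponential rate in Newman's rational approximation of $|x|$ [9].

## V. Limit for an Arbitrary Receiver

Given any receiver, define the entire vector functions
$$u_j(z)=2^{-1/2}\big(E_j^{1/2}\psi_z,\ E_j^{1/2}\psi_{-z}\big).$$
Since $w$ is even, $u=(u_1,\dots,u_K)$ is the image of $\psi_z$ under a fixed linear isometry. For real $\theta$ we have $m_j=\|u_j\|^2$. We use the exterior product, with $\|x\wedge y\|^2=\|x\|^2\|y\|^2-|\langle x,y\rangle|^2$. The following is a quantitative form of the aggregation inequality of [2].

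**Lemma 5 (Loss Controls Rotation).** *For every $j$ and every real $\theta$, $\|u_j\wedge u_j'\|^2\le\lambda(\theta)$.*

Thus, in a good receiver, the field on a detector changes direction quickly only where it is faint. This can happen arbitrarily often along the real axis. Along a Brownian path in the complex plane, however, each detector needs at most two directions on average.

**Lemma 6 (A Path Of Low Rank).** *Let $\Omega$ be a disc or half-disc of radius $R$. Let $\Xi\subset\partial\Omega$ have harmonic measure at least $1/2$ at $z_0\in\Omega$. Let $U=(U_1,\dots,U_K)$ be entire, with Hilbert-space-valued components. Suppose that, for some $a>0$ and all $j$,*
$$\|U\|\le1,\qquad R\,\|U_j\wedge U_j'\|\le a^5\quad\text{on }\overline\Omega.$$
*Put $n=8K+1$. There is a continuous path in $\overline\Omega$ from $z_0$ to $\Xi$ such that any points $z_1,\dots,z_n$ on it admit a unit vector $\gamma\in\mathbb C^n$ with*
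$$\Big\|\sum_l\gamma_lU(z_l)\Big\|\le2na.$$

The proof combines an upcrossing argument like that of Dubins [12] with the martingale property of holomorphic functions of Brownian motion [13]. The lower bounds in Theorem 2 follow because the vectors $\psi_z$ along such a path are quantitatively independent.

We leave open the best constants in the exponents, and the value of $\epsilon_3(\infty)$. Our results count detectors and do not address optical complexity or noise. They also concern Fisher information, which is local. An estimator that uses the receivers of Section IV may need a coarse value of $\theta$ to choose between distant candidates, although the optics do not depend on that value.

## Appendix

We use the standard cutoffs obtained by repeated convolution [11, Ch. 1]. Convolving a step with $n$ uniform densities of width $h/n$ gives a function $H$ that rises from $0$ to $1$ across a prescribed interval of length $h$, with
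$$\|H^{(q)}\|_\infty\le(2n/h)^q,\qquad0\le q\le n.\tag{4}$$
All cutoffs below are built from such steps. Their highest derivatives, and $b^{(n)}$ in Lemma 4, are understood weakly.

### Proof of Proposition 1 (Best Binary Receiver)

Write $m=m_1$, and suppose that
$$\mathcal I=\frac{m'^2}{m(1-m)}\ge4\gamma^2>0$$
everywhere. Since $m$ is even, $m'(0)=0$, which forces $m(0)\in\{0,1\}$. This is the insensitivity property of [2].

The function $m$ is analytic and nonconstant, so the points $0=\theta_0<\theta_1<\cdots$ where $m\in\{0,1\}$ have no finite accumulation point. Away from them, $\arccos\sqrt m$ has derivative of modulus at least $\gamma$. Hence the sequence is infinite, the values $m(\theta_l)$ alternate, and $\theta_{l+1}-\theta_l\le\pi/(2\gamma)$.

If $m_j(\theta)=0$, both $\psi_\theta$ and $\psi_{-\theta}$ lie in $\ker E_j$. The kernels of $E_1$ and $E_2=1-E_1$ are orthogonal. Therefore
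$$\Gamma(\theta_l\pm\theta_r)=0\quad\text{whenever }l-r\text{ is odd}.\tag{5}$$

For the Gaussian aperture, $\Gamma$ has no zeros, which contradicts (5).

For the rectangular aperture, $\Gamma=\sin\theta/\theta$, so $\theta_1\ge\pi$. Thus $4\gamma^2\le1=\frac34\mathcal I_Q$, and (2) attains this value.

For the circular aperture, $\Gamma=2J_1(\theta)/\theta$. Its positive zeros tend to $\pi/4$ modulo $\pi$. Fix an odd $r$ and let $l\to\infty$ through even values in (5). Subtracting the two zeros gives $2\theta_r\in\pi\mathbb Z$. But (5) with $l=0$ shows that $\theta_r$ is itself a zero. So $2\theta_r\to\pi/2$ modulo $\pi$ along odd $r$, a contradiction. ∎

### Proof of Lemma 3 (Receiver From Channels)

The map $\phi^\sharp(k)=\overline{\phi(-k)}$ preserves norms, and it fixes $\psi_\theta$ and $\psi'_\theta$ for real $\theta$. For each channel define the linear operators
$$T^+\phi=\tfrac12\big(T\phi+\overline{T\phi^\sharp}\big),\qquad T^-\phi=\tfrac1{2i}\big(T\phi-\overline{T\phi^\sharp}\big).$$
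They satisfy
$$\|T^+\phi\|^2+\|T^-\phi\|^2=\tfrac12\big(\|T\phi\|^2+\|T\phi^\sharp\|^2\big).$$
So the $2J$ operators $(T_j^\pm)^*T_j^\pm/(1+\eta)$ sum to at most the identity. Adding the remainder gives a receiver.

We have $T^\pm\psi_\theta=gv$, with $g=\operatorname{Re}f$ or $g=\operatorname{Im}f$. In both cases $g^2\|v\|^2$ is even, so the measurement function is $g^2\|v\|^2/(1+\eta)$. Its information, multiplied by $(1+\eta)/4$, is
$$\big((g\|v\|)'\big)^2=\|(gv)'\|^2-g^2\big(\|v'\|^2-(\|v\|')^2\big)\ge\|(gv)'\|^2-g^2\|v'\|^2.$$
Sum over both signs and all channels. ∎

### Proof of Lemma 4 (Channels For One Band)

It suffices to treat $\omega=0$, $\delta=1$, with $\int_{-3}^3|\phi|^2dk$ in place of $w_0^{-1}\|\phi\|^2$. Indeed, apply the resulting operators to $\sqrt\delta\,\phi(\omega+\delta\,\cdot)$. This replaces $f(\theta)$ by $\sqrt\delta e^{i\omega\theta}f(\delta\theta)$ and $v(\theta)$ by $v(\delta\theta)$.

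Call a quantity *negligible* if it is at most $C_Bn^Ae^{-n}$ for an absolute constant $A$. Such a quantity is $O_B(2^{-n})$.

*Step 1: a real frame.* The Fourier coefficients of $b$ on $[-\pi,\pi]$ are bounded by $(Bn/|l|)^n$. Put $D=\lceil eBn\rceil$. The coefficients with $|l|>D$ have total modulus at most $2De^{-n}$. Add this number to the partial sum of degree $D$. The result is a trigonometric polynomial $P\ge0$ with $|P-b|\le4De^{-n}$ on $[-\pi,\pi]$. By the Fejér-Riesz theorem,
$$P=|F|^2,\qquad F=\sum_{l=0}^Da_le^{ilk},\qquad\sum_l|a_l|^2\le C_B.$$

Let $\chi$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $S=16D+1$. Let $Y$ range over the real and imaginary parts of the $S$ functions
$$X=(2\pi)^{-1/2}\chi Fe^{ilk},\qquad l\in\mathbb Z,\ |l|<S/2.$$
For any $g$, the squared moduli of $\int g\operatorname{Re}X$ and $\int g\operatorname{Im}X$ add up to $\frac12|\int gX|^2+\frac12|\int g\overline X|^2$. Parseval's identity therefore gives
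$$\sum_Y\sum_{m\in\mathbb Z}\Big|\int Ye^{-imSk}\phi\,dk\Big|^2=\int\chi^2P|\phi|^2dk.\tag{6}$$
The difference $\chi^2P-b=\chi^2(P-b)$ is negligible.

*Step 2: periodization.* Fix $Y$ and put $y(t)=\int Ye^{ikt}dk$, so that $|y|\le C_B$. The function $y$ is a combination of translates of $\hat\chi$, with shifts at most $S/2+D\le9S/16$ and coefficients of total modulus at most $C_Bn$. By (4), $|\hat\chi(t)|\le4(2n/|t|)^n$. Hence
$$|y(t)|\le C_Bn(8n/|t|)^n\le C_Bne^{-n}(S/t)^2\qquad(|t|\ge3S/4).\tag{7}$$
By Poisson summation,
$$f(t):=\sum_my(t-2mS)=\frac\pi S\sum_lY(\pi l/S)\,e^{i\pi lt/S}.$$
Thus $f$ has period $2S$, has frequencies in $[-2,2]$, and satisfies $f(-t)=\overline{f(t)}$. By (7), $|f|\le C_B$, and $f$ is negligible within $S/4$ of the odd multiples of $S$.

Let $\rho$ be the probability density proportional to $\big(\frac{\sin(t/2n)}{t/2n}\big)^{2n}$. Its Fourier transform is supported in $[-1,1]$. The unnormalized function exceeds $1/2$ on $[-1,1]$, so $\rho\le1$ and
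$$\rho(t)\le(2n/|t|)^{2n}\le e^{-n}(S/t)^2\qquad(|t|\ge S/4).\tag{8}$$
Put $G=\mathbf 1_{[-S,S]}*\rho$. Then $G$ is even and nonnegative, $\sum_mG(t-2mS)=1$, and $1-G$ is negligible for $|t|\le3S/4$. Expanding $f$ and translating each term gives
$$\|fG-y\|_{L^1}\le2\int|y|(1-G)\,dt,$$
which is negligible by (7). Consequently $f(t)G(t)=\int Ze^{ikt}dk$, where $Z$ is supported in $[-3,3]$ and $\|Z-Y\|_\infty$ is negligible.

*Step 3: the channels.* For each $Y$ and each $r\in\{0,1\}$ define
$$T\phi=\Big(\int Ze^{-imSk}\phi\,dk\Big)_{m\equiv r\ (\mathrm{mod}\ 2)}.$$
Periodicity of $f$ gives the exact factorization
$$T\psi_\theta=f(\theta-rS)\,v(\theta),\qquad v(\theta)=\big(G(\theta-mS)\big)_{m\equiv r}.$$
The scalar factor has the required symmetry. The entries of $v$ sum to $1$, and $\|v\|$ is even. So we have $4S$ channels.

Since $[-3,3]\subset[-\pi,\pi]$, Bessel's inequality gives
$$\sum_m\Big|\int(Z-Y)e^{-imSk}\phi\,dk\Big|^2\le2\pi\|Z-Y\|_\infty^2\int_{-3}^3|\phi|^2dk.$$
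Together with (6) and the triangle inequality in $\ell^2$, this proves (3).

Finally, $G'(t)=\rho(t+S)-\rho(t-S)$. For $r=0$ this gives
$$\|v'(\theta)\|\le2\sum_{m\text{ odd}}\rho(\theta-mS).$$
By (8), this is bounded, and it is negligible unless $\theta$ is within $S/4$ of an odd multiple of $S$. There $f$ is negligible. So the switching cost is negligible everywhere. The case $r=1$ is a translate. ∎

### Proof of Theorem 2 (Upper Bounds)

We attach channels to weights $b\ge0$ whose sum is at most $w$, either by Lemma 4 or as follows.

*Polynomial channels.* Let $\pi_0,\dots,\pi_Q$ be the real orthonormal polynomials of a nonzero weight $b\le w$. For $b=w$ these give the Gram-Schmidt modes of [2], [3]. Each functional $T_q\phi=\int\pi_q\phi\,b\,dk$ is a channel with constant $v$, and $\sum_q|T_q\phi|^2\le\int b|\phi|^2$. Take $\phi=\psi'_\theta$ with $|\theta|\le L$. By Taylor's theorem for $e^{ik\theta}$ about any point $k_*$, the deficit in this inequality is at most
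$$\frac{L^{2Q}}{Q!^2}\int k^2|k-k_*|^{2Q}\,b\,dk.\tag{9}$$

By Lemma 3, the loss of the combined receiver is at most $C$ times the sum of the error coefficients in (3), the switching costs, the deficits (9), and $\int k^2(w-\sum b)\,dk$. Unused outputs are given $E_j=0$.

*Short ranges.* Use polynomial channels with $b=w$, $k_*=0$ and $Q=\lfloor(K-3)/2\rfloor$. The loss is at most $(CL/Q)^{2Q}$ for a hard aperture and $(CL^2/Q)^Q$ for the Gaussian aperture. This proves the bound for $L\le c_0K$ and $L^2\le c_0K$ respectively, with $c_0$ small.

*Gaussian aperture, longer ranges.* Put $\delta=\sqrt n/3$. Let $b=w\chi$, where the cutoff $\chi$ equals $1$ on $[-\delta/2,\delta/2]$ and is supported in $[-\delta,\delta]$. Fourier inversion gives $|w^{(q)}|\le q^{q/2}\le(n/\delta)^q$ for $1\le q\le n$. By (4) and Leibniz's rule, Lemma 4 applies with $B=5$ and $w_0=(2\pi)^{-1/2}e^{-n/2}$. With at most $Cn$ outputs, the loss at every $\theta$ is at most
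$$C\Big(2^{-n}e^{n/2}+n^{3/2}2^{-n}+\int_{|k|>\sqrt n/6}k^2w\,dk\Big)\le Ce^{-cn}.$$
Take $n=\lfloor cK\rfloor$. Since $\Phi\le CK$ for $L^2\ge c_0K$, this finishes the Gaussian case.

*Hard aperture, decomposition.* Fix $0<\Delta\le1$. Consider a component $(\alpha,\beta)$ of length greater than $2\Delta$ on which (1) holds. Set
$$k_0=\alpha+\Delta/2,\qquad k_{i+1}=k_i+d(k_i)/8.$$
Let $s$ be the first index with $k_s\ge\beta-\Delta$. Then $s\le C\log(e/\Delta)$, and $d(k_i)\ge\Delta/2$ for $i\le s$.

Let $H_i$ rise across $[k_i,k_{i+1}]$, and put $b_i=w(H_{i-1}-H_i)$ for $1\le i\le s$. These weights are nonnegative. Their sum is at most $w$ and equals $w$ on $[\alpha+\Delta,\beta-\Delta]$. By (1), (4) and Leibniz's rule, Lemma 4 applies to $b_i$ with
$$\omega=k_i,\qquad\delta=d(k_i)/4,\qquad B=C,\qquad w_0=c\Delta^p.$$
Over all components, this uses at most $Cn\log(e/\Delta)$ channels. Their errors and switching costs total at most $C2^{-n}\Delta^{-p-1}$. The remaining weight is bounded and is supported within $\Delta$ of $\Sigma$.

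*Hard aperture, all separations.* Leave the remaining weight unused, and take $\Delta=2^{-n/(p+2)}$. The loss is at most $C\Delta$, with at most $Cn^2$ outputs. Hence
$$\epsilon_K(\infty)\le e^{-c\sqrt K}.\tag{10}$$

*Hard aperture, intermediate ranges.* Let $K\le L\le e^{c_1\sqrt K}$. Put
$$\Lambda=\log(eL/K),\qquad n=\lfloor c_2K/\Lambda\rfloor,\qquad\Delta=n/L.$$
Split the remaining weight into at most $|\Sigma|$ pieces, each supported within $\Delta$ of some $k_*\in\Sigma$. Give each piece polynomial channels with $Q=4n$. By (9), each deficit is at most $(e/4)^{8n}\le2^{-n}$.

The number of outputs is at most
$$Cn\log(eL/n)\le Cc_2K\big(2+\log(2/c_2)\big),$$
which is at most $K$ for small $c_2$. The loss is at most $C2^{-n}L^{p+1}$. We have $\log L\le c_1\sqrt K$ and $n\ge c_2\sqrt K/(2c_1)$. So for small $c_1$ the loss is at most $C2^{-n/2}$, as required.

For $L>e^{c_1\sqrt K}$ we have $\Phi\le C\sqrt K$, and (10) suffices. For $c_0K\le L\le K$ we have $\Phi\le CK$, and the receiver for $L=K$ suffices. ∎

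### Proof of Lemma 5 (Loss Controls Rotation)

Where $u_j\ne0$, we have $\mathcal I_j/4=(\operatorname{Re}\langle u_j,u_j'\rangle)^2/\|u_j\|^2$. The numbers $\|u_j'\|^2-\mathcal I_j/4$ are therefore nonnegative, everywhere by continuity. Their sum is $(\mathcal I_Q-\mathcal I)/4$, which is at most $\lambda$ because $\mathcal I_Q\le4$. Since $\|u_j\|\le1$,
$$\|u_j\wedge u_j'\|^2\le\|u_j\|^2\big(\|u_j'\|^2-\mathcal I_j/4\big)\le\lambda.\qquad∎$$

### Proof of Lemma 6 (A Path Of Low Rank)

The claim is trivial for $a\ge1$, so let $a<1$. Let $Z_t$ be planar Brownian motion from $z_0$, stopped at its exit time $\tau$ from $\Omega$. Then $\mathbb E\tau\le R^2/2$. Inner products are linear in the second argument.

Fix $j$. Put $\beta_0=0$ and define successively, with $\inf\emptyset=\infty$,
$$\alpha_i=\inf\{t\in[\beta_{i-1},\tau]:\|U_j(Z_t)\|\ge a\},$$
$$e_i=\frac{U_j(Z_{\alpha_i})}{\|U_j(Z_{\alpha_i})\|},\qquad\varphi_i(z)=\langle e_i,U_j(z)\rangle,$$
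$$\beta_i=\inf\{t\in[\alpha_i,\tau]:|\varphi_i(Z_t)|\le a^2\}.$$
For finite $\alpha_i$, call $[\alpha_i,\min(\beta_i,\tau)]$ the $i$th *run*. During it, $a^2\le|\varphi_i(Z_t)|\le1$.

*There are few runs.* Condition on the past at time $\alpha_i$. During the run, $-\log|\varphi_i(Z_t)|$ is a bounded nonnegative martingale. It starts at a value at most $\log(1/a)$, and it ends at $2\log(1/a)$ if $\beta_i<\infty$. By optional stopping, this event has conditional probability at most $1/2$. So the number $\nu_j$ of runs satisfies $\mathbb E\nu_j\le2$.

*The direction barely moves during a run.* For a unit vector $e$,
$$\|\langle e,x\rangle y-\langle e,y\rangle x\|\le\|x\wedge y\|.$$
To see this, replace $y$ by its component orthogonal to $x$ and use Bessel's inequality. It follows that $g_i=U_j/\varphi_i$ satisfies
$$\|g_i'\|\le\|U_j\wedge U_j'\|/|\varphi_i|^2\le a/R$$
along the run. The process $g_i(Z_t)$ is a martingale starting at $e_i$, and the runs have disjoint interiors. Doob's $L^2$ inequality and the Itô isometry give
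$$\mathbb E\sum_i\ \sup_{t\text{ in run }i}\|g_i(Z_t)-e_i\|^2\le8(a/R)^2\,\mathbb E\tau\le4a^2.$$

During a run, $\|U_j-\varphi_ie_i\|\le\|g_i-e_i\|$. Outside the runs, $\|U_j\|<a$. Let $D_j$ be the largest distance from $U_j(Z_t)$ to the span of the $e_i$, over $t\le\tau$. Then $\mathbb ED_j^2\le5a^2$.

*Choosing the path.* By Markov's inequality,
$$\mathbb P\Big(\sum_j\nu_j\ge8K+1\Big)<\tfrac14,\qquad\mathbb P\Big(\sum_jD_j^2>20Ka^2\Big)\le\tfrac14.$$
Also $\mathbb P(Z_\tau\notin\Xi)\le1/2$. Some path avoids all three events. Along it, $U$ stays within $\sqrt{20K}\,a$ of a subspace of dimension at most $8K$.

The projections of $U(z_1),\dots,U(z_n)$ onto this subspace satisfy a linear relation with a unit coefficient vector $\gamma$. Hence $\|\sum_l\gamma_lU(z_l)\|\le\sqrt{20Kn}\,a\le2na$. ∎

### Proof of Theorem 2 (Lower Bounds)

Since $\epsilon_K(L)$ is nondecreasing in $L$, it suffices to prove the statement about averages. Suppose that $L$ is finite and that the mean of $\lambda$ on $[0,L]$ is at most $\epsilon$, where $\epsilon>0$. Put $n=8K+1$.

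We use the two-constants theorem in the following form. If a holomorphic vector function has norm at most $1$ in a domain, and at most $\mu$ on a boundary set of harmonic measure at least $\kappa$ at $z$, then its norm at $z$ is at most $\mu^\kappa$.

*Step 0: a good window.* Let $1\le R\le L$. The function $\lambda$ is even, and $[-L,L]$ contains at least $L/(2R)$ nonoverlapping intervals of length $2R$. On one of them, $\int\lambda\le4R\epsilon$.

On the real axis, $W_j=u_j\wedge u_j'$ has norm at most $1$, and $W_j'=u_j\wedge u_j''$ has norm at most $(\int k^4w)^{1/2}\le2$. If $\|W_j\|=x$ at a point of the window, then $\|W_j\|\ge x/2$ on a subinterval of length $x/4$. Lemma 5 gives $x^3/16\le4R\epsilon$.

Translate the centre of the window to $0$. Translation acts unitarily on $L^2(w)$, so $u(z)$ remains an isometric image of $\psi_z$. We now have
$$\|u_j\wedge u_j'\|\le\mu:=4(R\epsilon)^{1/3}\quad\text{on }[-R,R].\tag{11}$$

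*Step 1: a disc.* Let $h=1$ for a hard aperture and $h=\sqrt n$ for the Gaussian aperture. Take $R=\min(L,n/h)$.

For $|z|\le2R$, both $\|\psi_z\|$ and $\|\psi_z'\|$ are at most $e^{12n}$. In the Gaussian case this follows from $\|\psi_z\|^2=e^{2y^2}$ and $\|\psi'_z\|^2=(1+4y^2)e^{2y^2}$, where $y=\operatorname{Im}z$. Put $U=e^{-12n}u$. Apply the two-constants theorem in the disc $|z|<2R$ slit along $[-R,R]$. It gives $\|U_j\wedge U_j'\|\le\mu^\kappa$ for $|z|\le R$, with an absolute constant $\kappa>0$.

Apply Lemma 6 in $|z|<R$, with $z_0=0$, with $\Xi$ the whole circle, and with $a=(R\mu^\kappa)^{1/5}$. Choose points on the path with $|z_l|=lR/n$. We obtain a unit vector $\gamma$ such that $g(k)=\sum_l\gamma_le^{ikz_l}$ satisfies
$$\|g\|_{L^2(w)}\le e^{Cn}\epsilon^{\kappa/15}.\tag{12}$$

To bound $\|g\|$ from below, choose $l$ with $|\gamma_l|\ge n^{-1/2}$. The operator $\prod_{r\ne l}(\partial_k-i(z_r-z_l))$ maps $ge^{-ikz_l}$ to a constant of modulus
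$$|\gamma_l|\prod_{r\ne l}|z_r-z_l|\ge n^{-1/2}(R/n)^{n-1}(l-1)!\,(n-l)!\ge n^{-1/2}\Big(\frac R{2e}\Big)^{n-1}.$$
There is a subinterval of $[-h,h]$, of length at least $ch$, on which $w\ge e^{-Cn}$. Choose a cutoff $\chi$ supported there, with $\int\chi\ge ch$ and $|\chi^{(q)}|\le(Cn/h)^q$ for $q\le n$. Integrate the constant against $\chi$, and integrate by parts. Since $R\le n/h$ and $|e^{-ikz_l}|\le e^n$ on the support, the Cauchy-Schwarz inequality yields
$$n^{-1/2}\Big(\frac R{2e}\Big)^{n-1}\le e^{Cn}(n/h)^{n-1}\|g\|_{L^2(w)}.$$
Combining this with (12),
$$\log(1/\epsilon)\le Cn\log\frac{en}{hR}.\tag{13}$$
This proves the Gaussian case, and the hard case for $L\le K$. It also gives $\log(1/\epsilon)\le CK$ for hard apertures with $L\ge K$.

*Step 2: the edge of a hard aperture.* Let $L\ge K$, and now apply Step 0 with $R=\min(L,e^{\sqrt K})$. Write $s=1+k\in[0,2]$. By (1), there is an $s_0\in(0,1]$ with $w\ge cs^p$ for $0<s\le s_0$. Put $y_0=6n/s_0$.

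If $R<9y_0$, then for large $K$ we have $R=L$ and $\Phi\ge cK$, so (13) suffices. Assume that $R\ge9y_0$.

Put $U(z)=e^{iz}u(z)$, an isometric image of $e^{isz}$. In the upper half-plane,
$$\|U\|\le1,\qquad\|U_j\wedge U_j'\|=|e^{2iz}|\,\|u_j\wedge u_j'\|\le1.$$
Let $\Omega$ be the upper half-disc of radius $R$. From each point of $\Omega$, the segment $[-R,R]$ subtends an angle at least $\pi/2$. By (11) and the two-constants theorem in the half-plane, $\|U_j\wedge U_j'\|\le\mu^{1/2}$ on $\overline\Omega$.

The harmonic measure of the diameter in $\Omega$, seen from $z_0=iR/3$, is $1-\frac4\pi\arctan\frac13>\frac12$. Lemma 6 therefore gives a path from $z_0$ to the real axis. Choose points $z_1,\dots,z_n$ on it at the heights
$$y_l=y_0e^{l\xi},\qquad\xi=\frac1n\log\frac R{3y_0}\ge\frac1n.$$
For some unit vector $\gamma$, the function $g(s)=\sum_l\gamma_le^{isz_l}$ satisfies
$$\|g\|_{L^2(w)}\le2n(R\mu^{1/2})^{1/5}\le CR^2\epsilon^{1/30}.\tag{14}$$

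By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e^{isz_l}$ to the span of the other exponentials is
$$(2y_l)^{-1/2}\prod_{r\ne l}\left|\frac{z_l-z_r}{z_l-\overline{z_r}}\right|.$$
Each factor is at least $|y_l-y_r|/(y_l+y_r)=\tanh(|l-r|\xi/2)$. Since
$$\int_0^\infty-\log\tanh(x\xi/2)\,dx=\frac{\pi^2}{4\xi},$$
the product is at least $e^{-\pi^2/(2\xi)}$. Choosing $l$ with $|\gamma_l|^2\ge1/n$, we obtain
$$\int_0^\infty|g|^2ds\ge\sigma:=\frac{e^{-\pi^2/\xi}}{nR}\ge e^{-12n}.$$

On the other hand, $|g(s)|^2\le ne^{-2sy_0}$. So each of the ranges $s>s_0$ and $0<s<\sigma/(4n)$ contributes at most $\sigma/4$ to this integral. On the remaining range, $w\ge c(\sigma/4n)^p$. Hence
$$\|g\|_{L^2(w)}^2\ge c\,(\sigma/4n)^p\,\sigma/2.$$
Comparison with (14) gives
$$\log(1/\epsilon)\le C\Big(\log R+\frac n{\log(R/3y_0)}\Big)\le\frac{CK}{\log(eR/K)}\le C\Phi.$$
The middle inequality uses $R\ge9y_0$, $y_0\le CK$ and $\log R\le\sqrt K\le K/\log(eR/K)$. ∎

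**Remark 7 (Single-Mode Outputs).** Suppose that $E_1,\dots,E_{K-1}$ have rank one. Since $(1+k^2)w$ is bounded, Plancherel's theorem gives $\int_{\mathbb R}(m_j+\mathcal I_j)\,d\theta\le C$ for $j<K$. The set where $m_K<1/2$ therefore has measure at most $CK$, and $\mathcal I\le\mathcal I_Q$ on it. Elsewhere, $m_K'=-\sum_{j<K}m_j'$ and the Cauchy-Schwarz inequality give $\mathcal I_K\le\sum_{j<K}\mathcal I_j$. Thus $\int_{\mathbb R}\mathcal I\,d\theta\le CK$. Such a receiver needs at least $cL$ outputs to retain even half of the QFI on $[0,L]$.

## References

[1] M. Tsang, R. Nair and X.-M. Lu, "Quantum theory of superresolution for two incoherent optical point sources," *Phys. Rev. X* 6, 031033, 2016.

[2] R. Kerviche, S. Guha and A. Ashok, "Fundamental limit of resolving two point sources limited by an arbitrary point spread function," arXiv:1701.04913, 2017.

[3] J. Řeháček, M. Paúr, B. Stoklasa, Z. Hradil and L. L. Sánchez-Soto, "Optimal measurements for resolution beyond the Rayleigh limit," *Opt. Lett.* 42, 231, 2017.

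[4] R. Nair and M. Tsang, "Interferometric superlocalization of two incoherent optical point sources," *Opt. Express* 24, 3684, 2016.

[5] R. Nair and M. Tsang, "Far-field superresolution of thermal electromagnetic sources at the quantum limit," *Phys. Rev. Lett.* 117, 190801, 2016.

[6] A. Sajjad, M. R. Grace and S. Guha, "Quantum limits of parameter estimation in long-baseline imaging," arXiv:2305.03848, 2023.

[7] R. Cabral Farias and J.-M. Brossier, "Optimal scalar quantization for parameter estimation," arXiv:1310.6945, 2013.

[8] Z. Yang, B. Xiao and H. Zhu, "Sharp uniform Fisher information bounds from projective designs," arXiv:2611.17288, 2026.

[9] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.* 11, 11, 1964.

[10] I. Daubechies, A. Grossmann and Y. Meyer, "Painless nonorthogonal expansions," *J. Math. Phys.* 27, 1271, 1986.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

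[12] L. E. Dubins, "Rises and upcrossings of nonnegative martingales," *Illinois J. Math.* 6, 226, 1962.

[13] B. Davis, "Brownian motion and analytic functions," *Ann. Probab.* 7, 913, 1979.
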